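\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,algorithm,algorithmic}

\renewcommand\paragraph[1]{\smallskip\noindent\textit{#1}}
\newcommand{\LTL}{{\sc ltl}\xspace}
\newcommand{\LTLf}{{\sc ltl}$_f$\xspace}
\newcommand{\LTLfp}{{\sc ltl}$_f$+\xspace}
\newcommand{\DFA}{{\sc dfa}\xspace}
\newcommand{\DA}{{\sc da}\xspace}
\newcommand{\DPA}{{\sc dpa}\xspace}
\newcommand{\NBA}{{\sc nba}\xspace}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Task}{\mathsf{Task}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\true}{\mathit{true}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\W}{\mathbin{\mathsf{W}}}
\newcommand{\Einf}{\exists^{\infty}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\cy}{\mathit{cy}}
\newcommand{\mk}{\mathit{mk}}
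\newcommand{\req}{\mathit{req}}
\newcommand{\chal}{\mathit{ch}}
\newcommand{\last}{\mathit{last}}
\newcommand{\same}{\mathit{same}}
\newcommand{\blank}{{\sqcup}}

\begin{document}
\title{\LTLf Synthesis Under Environment Specifications for Nested Reachability and Safety Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synthesis for Nested Reachability and Safety Properties}
\institute{}
\maketitle

\begin{abstract}
We study synthesis under environment specifications when the reachability and safety quantifiers $\exists\varphi$ and $\forall\varphi$ may be nested, to any depth, inside each other and inside temporal operators. Call a formula \emph{tame} if no quantifier occurs under an until, and no until occurs under a quantifier that is itself under ``eventually'' or ``always''. For tame tasks and environment specifications, we prove that synthesis is 2EXPTIME-complete. This class contains \LTL and \LTLfp, and is exponentially more succinct than the latter. For unrestricted formulas, we prove that synthesis is 3EXPTIME-complete, and that this hardness appears as soon as either tameness condition is dropped.
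\end{abstract}

\section{Introduction}

In synthesis under environment specifications, one is given two properties, $\Task$ and $\Env$, and looks for an agent strategy that achieves $\Task$ against every environment strategy enforcing $\Env$~\cite{AGMR}. A convenient way to write such properties starts from a formula $\varphi$ of Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13,DV15} and quantifies over the prefixes of the play. The \emph{reachability} property $\exists\varphi$ asks that some prefix satisfy $\varphi$, and the \emph{safety} property $\forall\varphi$ asks that all prefixes do.

Aminof, De Giacomo, Di Stasio, Francon, Rubin and Zhu~\cite{source} showed that the problem is 2EXPTIME-complete when $\Task$ and $\Env$ have the form $\exists\varphi$, $\forall\varphi$ or $\exists\varphi_1\land\forall\varphi_2$. The bound has since been extended to \LTLfp~\cite{AGRV}, which has all Boolean combinations and also a quantifier for ``infinitely many prefixes''. Symbolic algorithms are given in~\cite{HZ25} for \LTLfp and in~\cite{DHHP} for its obligation fragment. In all these works, each quantifier is evaluated at the start of the play and has a quantifier-free body.

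Here we remove both restrictions, and allow specifications such as
\[
\G(\req\to\exists\varphi),\qquad \F\,\forall\varphi,\qquad \exists(\varphi_1\land\forall\varphi_2).
\]
The first says that every request starts a fresh reachability task. The second says that a safety property holds from some point on. The third asks to achieve $\varphi_1$ before $\varphi_2$ has ever failed. We prove the following.
\begin{itemize}
\item Synthesis remains 2EXPTIME-complete, at unbounded nesting depth, for \emph{tame} formulas. These are defined by two conditions on how until and quantifiers interleave (Definition~\ref{def:tame}). They include \LTL, \LTLfp and all until-free formulas. The result cannot be obtained by a polynomial translation to equivalent \LTLfp formulas, since tame formulas are exponentially more succinct.
\item For arbitrary formulas, synthesis is 3EXPTIME-complete. Nesting thus costs one exponential in total, whatever its depth.
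\item Dropping either tameness condition already gives 3EXPTIME-hardness. In particular, this holds for $\Task=\G(\req\to\exists\varphi_2)$ under $\Env=\forall\varphi_1$, with $\varphi_1,\varphi_2$ in \LTLf.
\end{itemize}

The closest work on nesting concerns the interval logic BE of prefixes and suffixes under homogeneity, whose satisfiability over finite traces is EXPSPACE-complete~\cite{DMPS}. That logic has no until, and the result does not provide the deterministic automata on infinite traces that synthesis needs. Our main building block adapts the descriptors of~\cite{MMMPP}. The way we count them is close to prefix sampling~\cite{BMMPS}, and plays the role of the bound on overlapping witnesses in~\cite{DMPS}. We also borrow the ranking of merging runs by age, as in~\cite{EK}, and breakpoints~\cite{MH}. The lower bound compares a position with the end of a prefix, a device used in~\cite{BLTVW} to show that model checking $\exists\varphi$ is EXPSPACE-hard.

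\section{Preliminaries}

\paragraph{Traces.}
Let $\Sigma=2^{\Prop}$ for a finite set $\Prop$ of propositions. A \emph{trace} is a non-empty finite or infinite word $\pi=\pi_0\pi_1\cdots$ over $\Sigma$. We write $\pi[i,j]=\pi_i\cdots\pi_j$, $\pi[i,j)=\pi_i\cdots\pi_{j-1}$ and $\pi_{\ge i}=\pi_i\pi_{i+1}\cdots$. Prefixes are finite and non-empty, and suffixes are non-empty. Neither need be proper.

\paragraph{Nested formulas.}
Formulas are given by
\[
\varphi::=\true\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid\X\varphi\mid\F\varphi\mid\varphi\U\varphi\mid\exists\varphi\mid\Einf\varphi .
\]
They are evaluated on finite and infinite traces alike. Boolean connectives are as usual, and:
\begin{itemize}
\item $\pi\models p$ iff $p\in\pi_0$;
\item $\pi\models\X\varphi$ iff $|\pi|>1$ and $\pi_{\ge1}\models\varphi$;
\item $\pi\models\F\varphi$ iff some suffix of $\pi$ satisfies $\varphi$;
\item $\pi\models\varphi\U\psi$ iff, for some $j<|\pi|$, $\pi_{\ge j}\models\psi$ and $\pi_{\ge i}\models\varphi$ for all $i<j$;
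\item $\pi\models\exists\varphi$ iff some prefix of $\pi$ satisfies $\varphi$;
\item $\pi\models\Einf\varphi$ iff infinitely many prefixes of $\pi$ satisfy $\varphi$.
\end{itemize}
We call $\exists$ and $\Einf$ \emph{quantifiers}, and put $\forall\varphi=\lnot\exists\lnot\varphi$, $\G\varphi=\lnot\F\lnot\varphi$ and $\varphi\W\psi=(\varphi\U\psi)\lor\G\varphi$. Note that $\F$ is primitive, so $\F$ and $\G$ do not count as untils. The quantifier-free formulas are \LTLf on finite traces and \LTL on infinite ones. The logic \LTLfp consists of the Boolean combinations of formulas $\exists\varphi$ and $\Einf\varphi$ with $\varphi$ quantifier-free.

\paragraph{Automata.}
A \emph{transition system} $\mathcal D=(\Sigma,Q,\iota,\delta)$ has a finite state set $Q$, an initial state $\iota$ and a function $\delta:Q\times\Sigma\to Q$. A \DFA adds a set of final states. A \DA (deterministic Emerson--Lei automaton) adds a set of labels for each state and a family of label sets. It accepts an infinite trace if the set of labels seen infinitely often belongs to the family. A \DPA gives each state a priority, and accepts if the largest priority seen infinitely often is even. We write \NBA for nondeterministic B\"uchi automaton.

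We use the following results. The translations take time polynomial in the input, the stated bound and the size of the alphabet.
\begin{description}
\item[(A1)] A \DA with $N$ states and $k$ labels translates into a \DPA with $N\cdot k!\cdot k$ states and $2k$ priorities~\cite[Theorem~6]{AGRV}.
\item[(A2)] An \NBA with $N$ states translates into a \DPA with $2^{O(N\log N)}$ states and $O(N)$ priorities~\cite{Pit}.
\item[(A3)] An \LTL formula $\varphi$ translates into an \NBA with $2^{O(|\varphi|)}$ states~\cite{VW}.
\item[(A4)] Parity games are positionally determined. A game of size $N$ with $k$ priorities can be solved, with winning strategies, in time $N^{O(k)}$~\cite{Zie}.
\end{description}

\section{Problem Description}

\paragraph{Synthesis under Environment Specifications.}
We keep the setting of~\cite{source}. The set $\Prop$ is split into agent propositions $\mathcal Y$ and environment propositions $\mathcal X$. Information is perfect, and in each round the agent moves before the environment. Strategies are thus functions $(2^{\mathcal X})^*\to2^{\mathcal Y}$ and $(2^{\mathcal Y})^+\to2^{\mathcal X}$, and a pair of strategies determines an infinite trace, its \emph{play}. A strategy \emph{enforces} a formula if all its plays satisfy it.

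\begin{definition}
An instance consists of formulas $\Task$ and $\Env$ such that some environment strategy enforces $\Env$. It is \emph{realizable} if some agent strategy satisfies $\Task$ against every environment strategy that enforces $\Env$. \emph{Synthesis} is the problem of deciding realizability and, if it holds, returning a finite-state strategy that witnesses it.
\end{definition}

An instance is realizable iff the agent can enforce $\Env\to\Task$, and every strategy that does so is a solution~\cite{AGMR}. Indeed, if there is no such strategy, then by determinacy the environment can enforce $\Env\land\lnot\Task$.

\begin{definition}\label{def:tame}
A formula is \emph{tame} if:
\begin{description}
\item[(T1)] no quantifier is in the scope of an until; and
\item[(T2)] no until is in the scope of a quantifier that is in the scope of $\F$ or $\U$.
\end{description}
\end{definition}

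\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
$\Task$ and $\Env$ & Complete for & Where\\
\hline
$\exists\varphi$, $\forall\varphi$, $\exists\varphi_1\land\forall\varphi_2$ over \LTLf & 2EXPTIME & \cite{source}\\
\LTLfp & 2EXPTIME & \cite{AGRV}\\
\hline
tame, any nesting depth & 2EXPTIME & Alg.~\ref{alg:tame}\\
only (T1), or only (T2), required & 3EXPTIME & Alg.~\ref{alg:all}, Sect.~\ref{sec:lower}\\
arbitrary & 3EXPTIME & Alg.~\ref{alg:all}, Sect.~\ref{sec:lower}\\
\hline
\end{tabular}
\medskip
\caption{Classes of specifications. Each row contains the previous one.}
\end{table}

\begin{theorem}\label{thm:main}
Synthesis under environment specifications is:
\begin{enumerate}
\item 2EXPTIME-complete for tame $\Task$ and $\Env$;
\item 3EXPTIME-complete for arbitrary $\Task$ and $\Env$;
\item 3EXPTIME-complete if only (T1), or only (T2), is required.
\end{enumerate}
\end{theorem}

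Completeness refers to realizability, and strategies are produced within the same time bounds. Hardness in item~1 is inherited from $\Task=\exists\varphi$ and $\Env=\true$~\cite{DV15,source}. The rest follows from Theorems~\ref{thm:tame}, \ref{thm:all} and~\ref{thm:lower}. Since 2EXPTIME differs from 3EXPTIME, neither condition can be removed from item~1.

\section{Building Blocks for the Algorithms}

\paragraph{Normal form.}
On all traces, $\X^i\lnot\varphi$ is equivalent to $\X^i\true\land\lnot\X^i\varphi$. Moreover, $\X^i$ distributes over $\land$ and $\U$, and commutes with $\F$, $\exists$ and $\Einf$. So, at a quadratic cost, we can ensure that $\X$ occurs only in \emph{atoms} $\X^ip$ and $\X^i\true$, with $i\ge0$. This procedure, $\textsc{Normalise}$, preserves tameness and until-freeness.

Fix a normalised formula $\varphi$, and let $n=|\varphi|+|\Prop|$. Let $\cl(\varphi)$ consist of the subformulas of $\varphi$ and all atoms with $i<n$, and let $b=|\cl(\varphi)|=O(n^2)$. The atoms true on a trace encode exactly its first $n$ letters, or the whole trace if it is shorter.

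\emph{Exponential} means at most $2^{n^{O(1)}}$, and similarly for doubly and triply exponential. An automaton is \emph{small} if it has doubly exponentially many states and exponentially many labels or priorities, if any.

\paragraph{Games.}
For a \DA or \DPA $\mathcal A$, the procedure $\textsc{Solve}(\mathcal A)$ applies (A1), if needed, and then (A4). It returns a finite-state agent strategy whose plays are all accepted by $\mathcal A$, or ``Unrealisable'' if there is none. On small automata it takes doubly exponential time.

\paragraph{Descriptors.}
For a finite trace $v$, let $t_k(v)$ be the set of formulas of $\cl(\varphi)$ that hold on $v$ and have at most $k$ nested quantifiers. The \emph{prefix descriptors} of $v$ are
\[
P_0(v)=(t_0(v),\emptyset),\qquad
P_k(v)=\bigl(t_k(v),\{P_{k-1}(x):x\text{ is a prefix of }v\}\bigr).
\]
Dually, let $t'_k(v)$ be the set of formulas of $\cl(\varphi)$ that hold on $v$ and have at most $k$ nested occurrences of $\F$. The \emph{suffix descriptors} of $v$ are
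\[
S_0(v)=(t'_0(v),\emptyset),\qquad
S_k(v)=\bigl(t'_k(v),\{S_{k-1}(x):x\text{ is a suffix of }v\}\bigr).
\]
Although these are iterated sets, few of them occur along any one trace.

\begin{lemma}\label{lem:count}
The function $P_k$ takes at most $2^{b(k+1)}$ values on the prefixes of any one trace. The function $S_k$ takes at most $2^{b(k+1)}$ values on the suffixes of any one finite trace. For $k\le n$, descriptors have exponential size, so there are doubly exponentially many in all.
\end{lemma}
\begin{proof}
We treat $P_k$ by induction on $k$; the argument for $S_k$ is symmetric. The case $k=0$ is clear. Let $k>0$ and let $v$ range over the prefixes of $\pi$. The second component of $P_k(v)$ is non-empty and grows with $v$. It is contained in $\{P_{k-1}(x):x\text{ is a prefix of }\pi\}$, which has at most $2^{bk}$ elements. So it takes at most $2^{bk}$ values, while the first component takes at most $2^b$.

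It follows that a descriptor of level $k$ is a tree of height $k$, with branching at most $2^{bk}$ and $b$ bits per node. \qed
\end{proof}

We put $m=2^{b(n+1)}$, which is exponential. Note that $P_n(v)$ and $S_n(v)$ each record all formulas of $\cl(\varphi)$ true on $v$. Descriptors of a single letter are computed directly, since there $\F\psi$, $\chi\U\psi$ and $\exists\psi$ all reduce to $\psi$.

\begin{lemma}\label{lem:back}
For $k\le n$ and $a\in\Sigma$, the descriptor $P_k(av)$ can be computed from $a$ and $P_k(v)$ in exponential time.
\end{lemma}
\begin{proof}
We use recursion on $k$. The prefixes of $av$ are $a$ and the traces $ax$ with $x$ a prefix of $v$, so the recursion gives the second component.

We compute $t_k(av)$ from smaller formulas to larger ones. Atoms are determined by $a$ and the atoms true on $v$, and Boolean connectives are immediate. We have $av\models\F\psi$ iff $av\models\psi$ or $v\models\F\psi$. We have $av\models\chi\U\psi$ iff $av\models\psi$, or both $av\models\chi$ and $v\models\chi\U\psi$. We have $av\models\exists\psi$ iff some member of the new second component records $\psi$. Finally, $\Einf\psi$ is false on finite traces.

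The recursion visits each node of $P_k(v)$ once. \qed
\end{proof}

\begin{lemma}\label{lem:forward}
Let $\varphi$ be until-free and let $k\le n$.
\begin{enumerate}
\item $S_k(ua)$ can be computed from $S_k(u)$ and $a\in\Sigma$ in exponential time.
\item If $S_k(u)=S_k(u')$ and $w$ is infinite, then $uw$ and $u'w$ agree on all formulas of $\cl(\varphi)$ with at most $k$ nested occurrences of $\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The suffixes of $ua$ are $a$ and the traces $xa$ with $x$ a suffix of $u$, so recursion gives the second component. Atoms are determined by $a$ and the atoms true on $u$. We have $ua\models\exists\psi$ iff $u\models\exists\psi$ or $ua\models\psi$. We have $ua\models\F\psi$ iff some member of the new second component records $\psi$. The other cases are as before.

(2) We use induction on $k$, and then on the formula. Atoms and Boolean connectives are immediate. By (1), $t'_k(ux)=t'_k(u'x)$ for all prefixes $x$ of $w$. This settles the quantifiers: $uw\models\exists\psi$ iff $ux\models\exists\psi$ for some such $x$, and $uw\models\Einf\psi$ iff $ux\models\psi$ for infinitely many such $x$.

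A witness for $uw\models\F\psi$ is either a suffix of $w$, and hence of $u'w$, or a trace $xw$ with $x$ a suffix of $u$. In the latter case, $u'$ has a suffix $x'$ with $S_{k-1}(x')=S_{k-1}(x)$, and $x'w\models\psi$ by induction. \qed
\end{proof}

For until-free $\varphi$, let $\textsc{Forward}(\varphi)$ be the \DFA that starts in a fresh state, is in state $S_n(u)$ after reading $u$, and accepts if that state records $\varphi$. It accepts exactly the finite traces satisfying $\varphi$. By Lemmas~\ref{lem:count} and~\ref{lem:forward}, it is small and can be built in doubly exponential time.

\section{Until-Free Tasks and Env Specs}

Algorithm~\ref{alg:free} covers until-free $\Task$ and $\Env$. The idea is to start a copy of $\textsc{Forward}(\varphi)$ at every position of the play. At any time the copies occupy at most $m$ states, so in the limit they merge into at most $m$ groups. We evaluate $\varphi$ on these groups.

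\begin{algorithm}[ht]
\caption{$\Task$ and $\Env$ until-free}\label{alg:free}
\begin{algorithmic}[1]
\STATE $\varphi=\textsc{Normalise}(\Env\to\Task)$
\STATE $\mathcal A=\textsc{Records}(\textsc{Forward}(\varphi))$
\RETURN $\textsc{Solve}(\mathcal A)$
\end{algorithmic}
\end{algorithm}

We now define the \DA of Line~2. For an infinite trace $\pi$ and $i\le j$, let $q(i,j)=S_n(\pi[i,j])$. Position $i$ is \emph{first} (resp.\ \emph{last}) at time $j$ if it is the least (resp.\ greatest) $i'\le j$ with $q(i',j)=q(i,j)$. The \emph{record} $R_j$ lists the values $q(i,j)$ of the positions that are first or last, by increasing $i$. Its length is at most $2m$.

Copies that have merged stay merged. Hence a position that is neither first nor last never becomes so. Therefore $R_j$ is obtained from $R_{j-1}$ (empty if $j=0$) in three steps: advance every entry by $\pi_j$, append $S_n(\pi_j)$, and keep only the first and last occurrence of each value.

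Let $e_1(j)<e_2(j)<\cdots$ be the positions that are first at time $j$. For $r,s\le m+1$ and $\psi\in\cl(\varphi)$, time $j$ has the label:
\begin{itemize}
\item $\mathit{new}_r$, unless $e_r(j-1)$ and $e_r(j)$ are both defined and equal;
\item $\mathit{ord}_{r,s}$, if $q(i,j)=q(e_s(j),j)$ for some $i$ with $e_r(j)\le i\le j$;
\item $\mathit{sat}_{r,\psi}$, if $\pi[e_r(j),j]\models\psi$.
\end{itemize}
The last two are absent if they mention an undefined position. All labels can be read off the update from $R_{j-1}$ to $R_j$. The state of the \DA after $\pi[0,j]$ is $R_j$ together with these labels.

It remains to say which label sets $Z$ are accepting. Let $\rho$ be least such that $\mathit{new}_{\rho+1}\in Z$, and reject if $\rho$ is zero or undefined. Define sets $V(\psi)\subseteq\{1,\dots,\rho\}$ by interpreting $\lnot$ and $\land$ as complement and intersection, and by
\begin{align*}
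V(\psi)&=\{r:\mathit{sat}_{r,\psi}\in Z\}\quad\text{if $\psi$ is an atom or has the form $\exists\chi$},\\
V(\Einf\chi)&=\{r:\mathit{sat}_{r,\chi}\in Z\},\\
V(\F\chi)&=\{r:\mathit{ord}_{r,s}\in Z\text{ for some }s\in V(\chi)\}.
\end{align*}
The set $Z$ is accepting iff $1\in V(\varphi)$.

\begin{theorem}\label{thm:free}
For normalised until-free $\varphi$, the automaton of Line~2 is a small \DA that accepts exactly the infinite traces satisfying $\varphi$. Algorithm~\ref{alg:free} solves synthesis for until-free $\Task$ and $\Env$ in doubly exponential time.
\end{theorem}
\begin{proof}
States have exponential size and there are exponentially many labels. This gives the size and time bounds.

Fix $\pi$, and let $Z$ be the set of labels seen infinitely often. Put $i\sim i'$ if $q(i,j)=q(i',j)$ for some $j$, and hence for all larger $j$. This is an equivalence relation. It has at most $m$ classes, because $m+1$ inequivalent positions would have distinct descriptors at a common time, against Lemma~\ref{lem:count}. Let $0=i_1<\dots<i_d$ be the least elements of the classes. By Lemma~\ref{lem:forward}(2), if $i\sim i'$ then $\pi_{\ge i}$ and $\pi_{\ge i'}$ agree on $\cl(\varphi)$.

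A position stays first forever iff it is some $i_r$. Only finitely many positions lie below $i_d$, so for all large $j$ we have $e_r(j)=i_r$ for every $r\le d$. Hence $\mathit{new}_r\notin Z$ for $r\le d$. If $\mathit{new}_{d+1}\notin Z$, then $e_{d+1}(j)$ is eventually constant, which gives one more position that stays first forever. This is impossible, so $\rho=d$.

Consequently, for $r,s\le d$:
\begin{itemize}
\item $\mathit{ord}_{r,s}\in Z$ iff the class of $i_s$ contains a position $i\ge i_r$;
\item $\mathit{sat}_{r,\psi}\in Z$ iff infinitely many prefixes of $\pi_{\ge i_r}$ satisfy $\psi$.
\end{itemize}
We claim that $r\in V(\psi)$ iff $\pi_{\ge i_r}\models\psi$. An atom or a formula $\exists\chi$ holds on an infinite trace iff it holds on infinitely many prefixes. So these cases, and that of $\Einf\chi$, follow from the second item. The case of $\F\chi$ follows by induction from the first item, since the truth of $\chi$ is constant on each class. Boolean cases are immediate. Taking $r=1$ and $\psi=\varphi$ completes the proof. \qed
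\end{proof}

\section{Tame Tasks and Env Specs}

Algorithm~\ref{alg:tame} covers tame $\Task$ and $\Env$. Call a formula \emph{basic} if no quantifier is in the scope of an until and no until is in the scope of a quantifier. In a tame formula, every subformula whose main operator is $\F$ or $\U$ is basic. So a normalised tame formula is built from basic formulas by $\lnot$, $\land$, $\exists$ and $\Einf$.

To handle a basic formula, we treat its untils as new propositions. Their values on the part of the trace read so far depend on the future, but only through polynomially many bits. We run one copy of the until-free automaton for each value of these bits.

\begin{lemma}\label{lem:basic}
For a normalised basic formula $\theta$, one can build in doubly exponential time a small \DFA for its finite models and a small \DA for its infinite models.
\end{lemma}
\begin{proof}
Replace each maximal until-subformula $\psi$ of $\theta$ by a fresh proposition $z_\psi$. This gives an until-free formula $\theta'$. For a trace $\pi$, let $\pi^+$ extend $\pi$ by making $z_\psi$ true at $i$ iff $\pi_{\ge i}\models\psi$. No $z_\psi$ occurs under a quantifier, so $\pi\models\theta$ iff $\pi^+\models\theta'$.

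Let $C$ be the set of quantifier-free formulas in $\cl(\theta)$. It contains all the replaced formulas. Let $\tau(w)\subseteq C$ be the set of those true on $w$, with $\tau(\varepsilon)=\emptyset$. The rules for atoms, $\F$ and $\U$ in the proof of Lemma~\ref{lem:back} define a function $\mathit{pre}:\Sigma\times2^C\to2^C$ such that $\tau(aw)=\mathit{pre}(a,\tau(w))$, whether $w$ is empty, finite or infinite. For $T\subseteq C$, let $a^T=a\cup\{z_\psi:\psi\in\mathit{pre}(a,T)\}$.

Given a transition system $\mathcal D$ over the extended alphabet, with states $Q$, initial state $\iota$ and transitions $\delta$, define $\textsc{Lift}(\mathcal D)$ over $\Sigma$ as follows. Its states are the functions $g:2^C\to Q$, and its initial state is the constant $\iota$. On letter $a$ it moves from $g$ to
\[
T\mapsto\delta\bigl(g(\mathit{pre}(a,T)),a^T\bigr).
\]
If $|Q|$ is doubly exponential, so is the number $|Q|^{2^{|C|}}$ of states. Let $g_u$ be the state reached on $u$. Induction on $|u|$ shows that, for all words $w$,
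\begin{equation}\label{eq:lift}
g_u(\tau(w))\text{ is the state of $\mathcal D$ after the first $|u|$ letters of }(uw)^+.
\end{equation}
For finite traces, take $\mathcal D=\textsc{Forward}(\theta')$ and make $g$ final iff $g(\emptyset)$ is final. This is correct by~\eqref{eq:lift} with $w=\varepsilon$.

For infinite traces, let $\mathcal D$ be a small \DPA for $\theta'$, given by Theorem~\ref{thm:free} and (A1). After reading $\pi[0,i]$, let $\textsc{Lift}(\mathcal D)$ output the pair $(\pi_i,c_i)$, where $c_i$ maps each $T$ to the priority of $g_{\pi[0,i]}(T)$. An \NBA reads these pairs, guesses sets $T_i\subseteq C$, and checks two conditions.
\begin{enumerate}
\item $T_i=\tau(\pi_{\ge i+1})$ for all $i$. With a proposition $t_\psi$ standing for $\psi\in T_i$, this is the \LTL formula $\G\bigwedge_{\psi\in C}(t_\psi\leftrightarrow\X\psi)$, so (A3) applies.
\item The sequence $c_i(T_i)$ satisfies the parity condition. For this, the \NBA guesses an even priority and a time after which no larger one occurs, and checks that the guessed priority recurs.
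\end{enumerate}
By~\eqref{eq:lift}, the \NBA accepts iff $\pi^+\models\theta'$. It has exponentially many states, over a doubly exponential alphabet. By (A2) it translates into a small \DPA. Running this \DPA on the output of $\textsc{Lift}(\mathcal D)$ gives the required \DA. \qed
\end{proof}

\begin{algorithm}[ht]
\caption{$\Task$ and $\Env$ tame}\label{alg:tame}
\begin{algorithmic}[1]
\STATE $\varphi=\textsc{Normalise}(\Env\to\Task)$
\STATE For each maximal basic subformula $\theta$, build a \DFA $\mathcal M_\theta$ and a \DA $\mathcal A_\theta$ by Lemma~\ref{lem:basic}
\FOR{each subformula $\psi$ above these, bottom-up}
\STATE If $\psi=\lnot\chi$, complement the acceptance conditions of $\mathcal M_\chi$ and $\mathcal A_\chi$
\STATE If $\psi=\chi\land\chi'$, take products, with disjoint labels, and conjoin the conditions
\STATE If $\psi=\exists\chi$, add to $\mathcal M_\chi$ a flag that is set forever once a transition enters a final state; $\mathcal M_\psi$ and $\mathcal A_\psi$ accept iff the flag gets set
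\STATE If $\psi=\Einf\chi$, let $\mathcal M_\psi$ reject everything, and let $\mathcal A_\psi$ accept iff $\mathcal M_\chi$ visits final states infinitely often
\ENDFOR
\RETURN $\textsc{Solve}(\mathcal A_\varphi)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tame}
Algorithm~\ref{alg:tame} solves synthesis for tame $\Task$ and $\Env$ in doubly exponential time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic} and induction, $\mathcal M_\psi$ accepts the finite models of $\psi$ and $\mathcal A_\psi$ accepts its infinite models. Each is a product of at most $n$ small automata and at most $n$ flags. Label counts add up in Line~5, and Lines~6 and~7 need one label. So $\mathcal A_\varphi$ is small. \qed
\end{proof}

\paragraph{Comparison to \LTLfp.}
Every \LTLfp formula is tame. In the other direction, an exponential blow-up is unavoidable.

\begin{proposition}
There are until-free formulas $\Phi_n$ of size $O(n)$ such that every \LTLfp formula equivalent to $\Phi_n$ on infinite traces has at least $2^{n-1}$ quantifiers.
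\end{proposition}
\begin{proof}
Read a letter over $p_1,\dots,p_n$ as a number below $2^n$, with $p_1$ least significant. The formula $\last(\alpha)=\F(\alpha\land\lnot\X\true)$ says that the last letter satisfies $\alpha$. Put $\mathit{le}_0=\true$ and
\[
\mathit{le}_i=(p_i\land\lnot\last(p_i))\lor\bigl((p_i\lor\lnot\last(p_i))\land\mathit{le}_{i-1}\bigr).
\]
Then $\mathit{le}_n$ says that the last letter is at most the first. Let $\Phi_n=\G\F(\lnot p_1\land\forall\mathit{le}_n)$. It says that infinitely many positions carry an even letter that is never exceeded later. Equivalently, the largest letter occurring infinitely often is even.

Every \DPA for this property has at least $2^n$ priorities, by the following classical argument~\cite{Wag}. Choose sets of reachable states $Q_{2^n-1}\supseteq\dots\supseteq Q_0$ such that $Q_a$ is a bottom strongly connected component of the automaton restricted to letters at most $a$. Some trace has largest recurring letter $a$ and visits exactly $Q_a$ infinitely often. So the largest priority in $Q_a$ has the parity of $a$. It is non-decreasing in $a$, and therefore strictly increasing.

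An \LTLfp formula with $k$ quantifiers has a \DA with $k$ labels, by the constructions in Lines~4--7. By (A1) it has a \DPA with $2k$ priorities. Hence $2k\ge2^n$. \qed
\end{proof}

\section{Arbitrary Tasks and Env Specs}

Algorithm~\ref{alg:all} places no restriction on $\Task$ or $\Env$. Lemma~\ref{lem:forward} is no longer available, but Lemma~\ref{lem:back} still lets us compute descriptors from right to left. An \NBA can therefore guess, at each position, the descriptors of all finite traces starting there, and verify the guess as it reads on.

Put $P=P_n$, and let $P(\varepsilon)=\iota$ be a fresh value that records no formula. Let $Q$ be the set of all values of $P$. By Lemma~\ref{lem:back}, finite words act on $Q$ by $u\cdot P(v)=P(uv)$. The set $Q$ and the action of letters can be computed in doubly exponential time, by closure from $\iota$.

For an infinite trace $\pi$, let $K_i=\{P(\pi[i,l)):l\ge i\}$, and let $I_i\subseteq K_i$ contain the values taken for infinitely many $l$. By Lemma~\ref{lem:count}, $|K_i|\le m+1$. Since $Q$ is finite,
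\begin{equation}\label{eq:rec}
K_i=\{\iota\}\cup\pi_i\cdot K_{i+1},\qquad I_i=\pi_i\cdot I_{i+1}.
\end{equation}
A \emph{guess} is a sequence $(K'_i,I'_i)_{i\ge0}$ of pairs of subsets of $Q$, each of size at most $m+1$, that satisfies~\eqref{eq:rec}. A pair of positions $i<j$ is \emph{closed} for the guess if
\[
K'_i=\{P(\pi[i,l)):i\le l\le j\}\qquad\text{and}\qquad I'_i=\pi[i,j)\cdot K'_j .
\]

\begin{lemma}\label{lem:guess}
A guess equals $(K_i,I_i)_{i\ge0}$ iff there are \emph{cuts} $0=j_0<j_1<\cdots$ such that every pair $j_r<j_{r+1}$ is closed.
\end{lemma}
\begin{proof}
We have $\pi[i,j)\cdot K_j=\{P(\pi[i,l)):l\ge j\}$, which equals $I_i$ for all large $j$. So for the correct guess and any $i$, the pair $i<j$ is closed for all large $j$. This provides the cuts.

Conversely, suppose that cuts exist. Unfolding~\eqref{eq:rec} gives $K_i\subseteq K'_i$ for all $i$. At a cut, closedness gives the reverse inclusion. Equality then propagates to all earlier positions by~\eqref{eq:rec}, so $K'_i=K_i$ everywhere. For any $i$ and any cut $j_r\ge i$,
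\[
I'_i=\pi[i,j_r)\cdot I'_{j_r}=\pi[i,j_{r+1})\cdot K_{j_{r+1}},
\]
and the last set is $I_i$ for large $r$. \qed
\end{proof}

The \NBA $\textsc{Guess}(\varphi)$ produces a guess, checking~\eqref{eq:rec} at each step. At position $j$, with latest cut $i$, it stores:
\begin{itemize}
\item the pairs $(K'_i,I'_i)$ and $(K'_j,I'_j)$;
\item the map $h_j:K'_j\to K'_i$ given by $h_j(q)=\pi[i,j)\cdot q$;
\item the set $H_j=\{P(\pi[i,l)):i\le l\le j\}\subseteq K'_i$.
\end{itemize}
The updates are $h_{j+1}(q)=h_j(\pi_j\cdot q)$ and $H_{j+1}=H_j\cup\{h_{j+1}(\iota)\}$. The stored data determine whether $i<j$ is closed. If so, the automaton may make $j$ the latest cut, resetting $h_j$ to the identity and $H_j$ to $\{\iota\}$. It accepts if it makes infinitely many cuts.

\begin{algorithm}[ht]
\caption{$\Task$ and $\Env$ arbitrary}\label{alg:all}
\begin{algorithmic}[1]
\STATE $\varphi=\textsc{Normalise}(\Env\to\Task)$
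\STATE Replace each maximal quantified subformula $\psi$ of $\varphi$ by a fresh proposition $z_\psi$, and let $\mathcal N$ be an \NBA for the resulting \LTL formula
\STATE Let $\mathcal B$ run $\textsc{Guess}(\varphi)$ and $\mathcal N$ together, accepting iff both do, where at position $i$:\\
\quad $z_{\exists\chi}$ is true iff some member of $K'_i$ records $\chi$;\\
\quad $z_{\Einf\chi}$ is true iff some member of $I'_i$ records $\chi$
\STATE Translate $\mathcal B$ into a \DPA $\mathcal A$
\RETURN $\textsc{Solve}(\mathcal A)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
Algorithm~\ref{alg:all} solves synthesis for arbitrary $\Task$ and $\Env$ in triply exponential time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:guess}, $\textsc{Guess}(\varphi)$ has an accepting run on every infinite trace $\pi$, and all its accepting runs produce $(K_i,I_i)_{i\ge0}$. On such a run, $z_\psi$ is true at $i$ iff $\pi_{\ge i}\models\psi$. So $\mathcal B$ accepts $\pi$ iff $\pi\models\varphi$.

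A state of $\textsc{Guess}(\varphi)$ consists of $O(m)$ elements of $Q$. With (A3), it follows that $\mathcal B$ has doubly exponentially many states. By (A2), $\mathcal A$ has triply exponentially many states and doubly exponentially many priorities. The bound follows from (A4). \qed
\end{proof}

\section{Non-Tame Tasks, Safety Env Specs}\label{sec:lower}

Algorithm~\ref{alg:all} is optimal even for an ordinary safety environment specification and a task with one quantifier. In the reduction, the environment writes down a computation but may not write an accepting state. The agent wins by pointing at a mistake.

\begin{theorem}\label{thm:lower}
Realizability is 3EXPTIME-hard for $\Env=\forall\varphi_1$, with $\varphi_1$ in \LTLf, and each of the following classes of tasks:
\begin{enumerate}
\item $\G(\req\to\exists\varphi_2)$, with $\req$ a proposition and $\varphi_2$ in \LTLf;
\item formulas with a single quantifier, whose body is until-free;
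\item $\exists\,\G(\req\to\exists\varphi_2)$, with $\req$ a proposition and $\varphi_2$ in \LTLf.
\end{enumerate}
Classes 1 and 3 satisfy (T1), and class 2 satisfies (T2).
\end{theorem}

\begin{proof}
Every language in 3EXPTIME is decided by an alternating Turing machine $M$ in doubly exponential space~\cite{CKS}. We may assume that all computations halt and that the initial state is not accepting. We also assume that every configuration has two successors, numbered $0$ and $1$, a halting configuration being its own successor.

Given an input, choose $n$ polynomial in its length so that, with $L=2^{2^n}$, a tape of $L-2$ cells suffices. Write a configuration as $\#$ followed by these cells, with the state attached to the head cell. Let $\Gamma$ be the alphabet used, $\blank$ the blank, and $C_0$ the initial configuration.

Write a computation as $\blank C_0C_1\cdots=\gamma_0\gamma_1\cdots$. Configurations have length $L-1$, so $\gamma_{t+L}$ is the next content of the cell described by $\gamma_{t+1}$. Attach two bits to each symbol, and put $\alpha_t=(\gamma_t,x_t,y_t)$. There is a function $f$, depending only on $M$, such that
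\begin{equation}\label{eq:tm}
\gamma_0\cdots\gamma_{L-1}=\blank C_0,\qquad \gamma_{t+L}=f(\alpha_t,\alpha_{t+1},\alpha_{t+2})
\end{equation}
generates the computation in which each successor is selected by a bit of the head cell: $y$ in existential states and $x$ in universal ones.

\paragraph{The environment specification.}
The agent controls $y$ and $\chal$ (challenge). The environment controls $x$, $\hd$ (header), $\bit$, $\cy$ (carry), $\mk$ (mark), $\req$, $p_1,\dots,p_n$, and one proposition for each symbol of $\Gamma$. Put $z=\hd\land\cy$. An infinite trace is \emph{well formed} if it meets five conditions.
\begin{description}
\item[(W1)] It is a sequence of blocks $B_0B_1\cdots$. A block is a \emph{header}, where $\hd$ holds, followed by $2^n$ \emph{digits}, where it does not. On the digits, $p_1,\dots,p_n$ spell the indices $0,\dots,2^n-1$ in order.
\item[(W2)] $\bit$ is false on the digits of $B_0$. Also, $\cy$ is false at position $0$, is true right after a header, and is true right after a digit iff that digit satisfies $\bit\land\cy$.
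\item[(W3)] The header of $B_t$ carries exactly one symbol $\gamma_t$, which contains no accepting state. The headers before the first $z$ carry $\blank$, then $\#$, then the input with the initial state, then blanks.
\item[(W4)] The \emph{challenged} block is the first block, at or after the first $z$, whose first digit satisfies $\chal$. The proposition $\mk$ holds exactly on its digits, and nowhere if no block is challenged. The proposition $\req$ holds exactly on the headers with no earlier $\mk$.
\item[(W5)] At each digit of $B_{t+1}$, $\bit$ equals the value of $\bit\oplus\cy$ at the digit of $B_t$ with the same index.
\end{description}
On such a trace, the digits of $B_t$ spell $t\bmod L$ in binary, and $z$ marks exactly the headers of $B_L,B_{2L},\dots$. Let $\alpha_t$ consist of $\gamma_t$ and the values of $x,y$ at the header of $B_t$. Call $B_{t+L}$ \emph{faulty} if $\gamma_{t+L}\ne f(\alpha_t,\alpha_{t+1},\alpha_{t+2})$.

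Conditions (W1)--(W4) are expressed by an \LTL formula $\sigma$ of polynomial size, built from literals by $\land,\lor,\X,\G,\W$. Conditions (W1) and (W2), and the first sentence of (W3), need only an initial condition, constraints on adjacent positions, and $\X(\lnot\bit\W\hd)$. For the rest of (W3), let $g_0\cdots g_l$ be $\blank C_0$ without its trailing blanks, let $\mathsf N_w\psi=\X(\lnot\hd\W(\hd\land\psi))$, and use
\[
g_0\land\mathsf N_w\bigl(g_1\land\cdots\mathsf N_w\bigl(g_l\land\X((\lnot\hd\lor\blank)\W z)\bigr)\cdots\bigr).
\]
For (W4), put
\begin{align*}
o&=\lnot\mk\land(\req\leftrightarrow\hd),\\
\mu&=(\lnot\hd\land\mk\land\lnot\req)\W(\hd\land\G(\lnot\mk\land\lnot\req)),
\end{align*}
and use
\[
(o\land\lnot z)\W\Bigl(z\land\bigl((o\land(\lnot\hd\lor\X\lnot\chal))\W(o\land\hd\land\X(\chal\land\mu))\bigr)\Bigr).
\]

Call a formula \emph{positive} if it is built from literals by $\land,\lor,\X,\F,\U$. By induction, a positive formula that holds on a finite trace holds on all its extensions, and one that holds on an infinite trace holds on some prefix. Pushing negations inwards turns $\lnot\sigma$ into a positive formula $\bar\sigma$ that is equivalent on infinite traces. Here we rewrite $\lnot(\alpha\W\beta)$ as $\lnot\beta\U(\lnot\alpha\land\lnot\beta)$, except that we rewrite $\lnot\mathsf N_w\psi$ as $\X(\lnot\hd\U(\hd\land\lnot\psi))$. Apart from $\mathsf N_w$, the nesting of $\W$ is bounded, so $\bar\sigma$ has polynomial size. Thus $\sigma$ is equivalent to $\forall\lnot\bar\sigma$ on infinite traces.

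For (W5), recall that $\last(\alpha)=\F(\alpha\land\lnot\X\true)$, and put
\begin{align*}
\same&=\textstyle\bigwedge_{i=1}^n(p_i\leftrightarrow\last(p_i)),\\
\mathit{prev}&=\lnot\hd\land\bigl(\lnot\hd\U(\hd\land\X\G\lnot\hd)\bigr),\\
\mathit{inc}&=\G\bigl((\mathit{prev}\land\same)\to(\last(\bit)\leftrightarrow(\bit\oplus\cy))\bigr).
\end{align*}
On a prefix, $\mathit{prev}$ says that the current position is a digit and that the prefix ends at a digit of the next block. Given (W1), the formula $\forall\mathit{inc}$ therefore expresses (W5). So $\Env=\forall(\lnot\bar\sigma\land\mathit{inc})$ defines the well-formed traces.

The environment sees $\chal$ before it sets $\mk$, so it can enforce $\Env$. In doing so it may choose $x$ freely, and may choose $\gamma_t$, for $t\ge L$, freely among the symbols with no accepting state.

\paragraph{The tasks.}
Let $\mathsf N\psi=\X(\lnot\hd\U(\hd\land\psi))$, and identify each triple $\alpha\in\Gamma\times\{0,1\}^2$ with the conjunction of literals that describes it. Define
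\begin{align*}
\mathit{diff}&=\lnot\hd\land\last(\mk)\land\same\land(\bit\oplus\last(\bit)),\\
\mathit{far}&=\F\mk\land\lnot\X\bigl((\lnot z\land\lnot\mk)\U(z\land\X(\lnot z\U\mk))\bigr),\\
\mathit{wrong}&=\textstyle\bigvee_{\alpha,\alpha',\alpha''}\bigl(\alpha\land\mathsf N(\alpha'\land\mathsf N\alpha'')\land\F(\hd\land\X\mk\land\lnot f(\alpha,\alpha',\alpha''))\bigr),\\[2pt]
\Task_1&=\G\bigl(\req\to\exists(\X(\lnot\hd\U\mathit{diff})\lor\mathit{far}\lor\mathit{wrong})\bigr),\\
\Task_2&=\G\bigl(\req\to(\X(\lnot\hd\U\exists\mathit{diff})\lor\mathit{far}\lor\mathit{wrong})\bigr),\\
\Task_3&=\exists\,\Task_1 .
\end{align*}
These tasks have polynomial size, and $\Task_i$ belongs to class $i$. We claim that, on a well-formed trace, each task holds iff some block is challenged and that block is faulty.

If no block is challenged, then all three tasks fail, because $\req$ holds at position $0$ and every disjunct needs an occurrence of $\mk$. Suppose instead that $B_s$ is challenged. Then $s\ge L$, and $\req$ holds exactly at the headers of the blocks $B_t$ with $t\le s$. Let $w$ be the suffix that starts at such a header.
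\begin{itemize}
\item On $w$, both $\exists\X(\lnot\hd\U\mathit{diff})$ and $\X(\lnot\hd\U\exists\mathit{diff})$ say that $B_t$ and $B_s$ have different bits at some index. This means that $t\not\equiv s\pmod L$.
\item The formula $\mathit{far}$ fails on prefixes of $w$ without $\mk$. On the other prefixes, and on $w$, it holds iff the number of multiples of $L$ in $(t,s]$ differs from one.
\item The formula $\mathit{wrong}$ is positive, so it holds on $w$ iff it holds on some prefix of $w$. This happens iff $\gamma_s\ne f(\alpha_t,\alpha_{t+1},\alpha_{t+2})$.
\end{itemize}
The first two conditions fail together exactly when $t=s-L$. For this $t$, the third says that $B_s$ is faulty. This proves the claim for $\Task_1$ and $\Task_2$.

If $\Task_1$ holds, then it holds on a prefix long enough to contain the witnesses of the finitely many requests. Conversely, a prefix satisfying $\Task_1$ contains $\mk$, because of the request at position $0$. So it contains every request, with a witness for each. Hence $\Task_3$ and $\Task_1$ agree on well-formed traces.

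\paragraph{Correctness.}
Suppose that $M$ accepts. As long as no block is faulty, each configuration $C_r$ is determined by the headers that precede it. The agent can therefore keep $y$, throughout the blocks of $C_r$, equal to a choice from which $M$ still accepts. It sets $\chal$ at the first digit of the first faulty block, whose header it has just seen, and nowhere else. On a well-formed play some block is faulty, since otherwise the headers would spell an accepting computation, against (W3). So all three tasks hold.

Suppose that $M$ rejects. The environment follows~\eqref{eq:tm}, keeps $x$ throughout the blocks of each $C_r$ equal to a choice from which $M$ still rejects, and sets its other propositions as (W1)--(W5) require. No accepting state arises, whatever the agent does. So this strategy enforces $\Env$. No block is ever faulty, so each task fails against every agent strategy. \qed
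\end{proof}

Replacing $\Task$ by $\Env\to\Task$ shows that item~3 of Theorem~\ref{thm:main} also holds with $\Env=\true$.

\section{Conclusion}

We have determined the cost of nesting reachability and safety properties in tasks and environment specifications. The 2EXPTIME bound of~\cite{source,AGRV} extends to all tame formulas, at any nesting depth. Dropping either tameness condition raises the complexity to 3EXPTIME, and unrestricted nesting raises it no further. Both upper bounds rest on Lemma~\ref{lem:count}: along a single trace, only exponentially many descriptors occur.

Two questions remain. We have not optimised the polynomials in the exponents, and their exact dependence on the nesting depth is unknown. It would also be useful to know whether descriptors and records can be represented symbolically, so that the solvers of~\cite{DHHP,HZ25} could accept nested specifications.

\end{document}
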